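\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Critical Smoothing for Entropic Normality\\ of the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
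\maketitle

\begin{abstract}
For discrete data, the normalized maximum likelihood estimator (MLE) can converge to a Gaussian in relative entropy only after noise is added to it. Barnes and Dytso proved that, in regular models, Gaussian noise of any fixed variance is enough. This paper studies how fast the variance $\epsilon_n$ may vanish. Consider a smooth one-parameter model in which the second moment of the normalized error tends to one. Let $J_k$ consist of the score and its first $k-1$ derivatives at the true parameter. Suppose that $J_r$ has nonsingular covariance and that none of $J_1,\ldots,J_{r-1}$ is lattice valued. Under a moment condition, and with no density or Cram\'er condition, we prove that $\epsilon_n\gg n^{-r}$ suffices. If $J_r$ is lattice valued, this condition is also necessary, and at the critical scale the relative entropy converges to an explicit average of capacities of mod-$\Lambda$ Gaussian channels over random lattices $\Lambda\subset\bbR^r$. For analytic curved exponential families of rank $r$ with a sufficient statistic in $\bbZ^r$ and a compact parameter interval, we go further. Outside a countable set of true parameters, we find the relative entropy up to $o(1)$ uniformly over all noise levels, and we show that the MLE has the same Shannon entropy as the whole sufficient statistic up to $o(1)$.
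\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations with density $f(x|\theta_0)$, where the parameter is a real number. Let $\widehat\theta_n$ be the maximum likelihood estimator (MLE), and let $Z_n$ be its error, normalized so that the classical central limit theorem (CLT) has a standard Gaussian limit $Z$. Barnes and Dytso \cite{BD} asked whether the convergence also holds in relative entropy. They considered the smoothed error
\begin{equation}\label{eq:smooth}
\widetilde Z_n=\sqrt{1-\epsilon}\,Z_n+\sqrt{\epsilon}\,Z ,
\end{equation}
with $Z$ independent of the data. Under tail conditions on the score they proved that $D(\widetilde Z_n\|Z)\to0$ for each fixed $\epsilon>0$. To reach $\epsilon=0$ they assumed that the densities of $Z_n$ are uniformly smooth. For count data there are no such densities, and $D(Z_n\|Z)=\infty$ for every $n$. The question that makes sense in every model is how much noise is needed. Equivalently, down to what scale does the law of the MLE look Gaussian?

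The mean of Bernoulli variables needs $\epsilon\gg 1/n$, and one might expect the same for any finite alphabet. We show that the answer is governed by the curvature of the model and by the arithmetic of its score. Let $J_k$ be the vector formed by the score and its first $k-1$ derivatives at $\theta_0$. Assume that $J_r$ has nonsingular covariance, that no $J_k$ with $k<r$ is lattice valued, and that the smoothness and moment conditions of Section~\ref{sec:cond} hold. Our main result says that if $\epsilon_nn^r\to\tau^2\in(0,\infty]$, then
\begin{equation}\label{eq:intro}
D(\widetilde Z_n\|Z)\longrightarrow
\bbE\,\sfC_r\!\left(\frac{\Delta}{\sqrt{\tau^2+\kappa_r^2Z^{2r}}}\right).
\end{equation}
Here $\sfC_r(v)$ is the mean capacity of the mod-$\Lambda$ Gaussian channel for a random lattice $\Lambda\subset\bbR^r$ of covolume $v$. The constant $\kappa_r$ is a higher statistical curvature. The constant $\Delta$ is the normalized covolume of the lattice that carries $J_r$, and is zero if there is no such lattice.

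Thus $\epsilon_nn^r\to\infty$ is sufficient for entropic normality, and it is necessary when $J_r$ is lattice valued. In Fisher's genetic linkage model, the threshold is $n^{-1}$ when $\theta_0$ is rational and $n^{-2}$ when $\theta_0$ is irrational. For the shape parameter of a negative binomial law, $\epsilon_n=n^{-A}$ suffices for every $A>0$, although the estimator is discrete. In both examples the likelihood is maximized over a compact interval.

\subsection{Prior Work}
The entropic CLT for sums is due to Linnik \cite{Linnik} and Barron \cite{Barron}, and a version for lattice sums appears in \cite{GK}. Bobkov and Marsiglietti \cite{BM} studied normalized sums perturbed by noise with variance of order $1/n$, and showed that lattice and non-lattice summands behave differently at that scale. Their paper is the closest antecedent of the case $r=1$, $\kappa_1=0$ of \eqref{eq:intro}.

For the MLE, the only general entropic CLT that we know of is \cite{BD}. Error bounds of order $n^{-1/2}$ are known in the Kolmogorov and Wasserstein distances \cite{Pinelis,AG}. Such bounds do not resolve intervals shorter than $n^{-1/2}$, whereas \eqref{eq:intro} concerns intervals of length $n^{-r/2}$. Statistical curvature was introduced by Efron \cite{Efron}. He also gave a curved trinomial family in which the MLE determines the cell counts. Theorem~\ref{thm:curved} shows that an asymptotic form of this phenomenon is the rule in analytic curved families with a lattice sufficient statistic.

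The proofs borrow several ideas. We control characteristic functions through their level sets, following Hal\'asz \cite{Halasz}. We bound these sets with the nondivergence estimate of Kleinbock and Margulis \cite{KM}, which plays a similar role in counting rational points near manifolds \cite{BY}. Shah and Yang \cite{SY} discovered that expanding translates of shrinking curves in the space of lattices reduce to a polynomial trajectory, to which Shah's consequence \cite{Shah94} of Ratner's theorem \cite{Ratner} applies. Our identity \eqref{eq:key} is a dual form of theirs, and the statistical scale $n^{-1/2}$ turns out to be exactly their shrinking scale. Random affine lattices also describe the fine statistics of $\sqrt n$ modulo one \cite{EM} and of directions in a lattice \cite{MS}. The capacity of the mod-$\Lambda$ channel is studied in \cite{FTC}.

\subsection{Outline}
Section~\ref{sec:prelim} gives the setting, the assumptions and some examples. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists what remains open.

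Logarithms are natural. We write $D$, $h$, $H$ and $\mathsf I$ for relative entropy, differential entropy, Shannon entropy and mutual information. The $\mathcal N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$. We put $\chi(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x\in\bbR$ to $\bbZ$. The symbol $|\cdot|$ denotes Euclidean norm, operator norm or Lebesgue measure. For a discrete subgroup $\Gamma$ of a Euclidean space, $\covol(\Gamma)$ is its covolume in its linear span, and $\sv(\Gamma)$ is the length of a shortest nonzero vector. The trivial group has covolume one. A lattice is a discrete subgroup of full rank, and its dual is $\Gamma^*$. The positive constants $c$ and $C$ may change from line to line, and never depend on $n$.

\section{Problem Definition and Some Preliminaries}\label{sec:prelim}
The densities $f(x|\theta)$ are positive and are taken with respect to a measure on an arbitrary sample space. The parameter ranges over the closure $K$ of an open interval $\Theta$, and $\theta_0\in\Theta$. The MLE is a measurable maximizer over $K$ of $L_n(\theta)=\frac1n\sum_i\log f(X_i|\theta)$, which we assume to exist. The score is $s_\theta(x)=\partial_\theta\log f(x|\theta)$, and $s^{(j)}_\theta$ is its $j$th derivative in $\theta$. Throughout, $X$ and $X'$ are independent with density $f(\cdot|\theta_0)$, and
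\[
I=\bbE\,s_{\theta_0}(X)^2,\qquad Z_n=\sqrt{nI}\,(\widehat\theta_n-\theta_0).
\]
Define the normalized Taylor coefficients and the \emph{jets} of the score by
\[
Y_j=\frac{s^{(j)}_{\theta_0}(X)}{j!\,I^{(j+1)/2}},\qquad J_k=J_k(X)=(Y_0,\ldots,Y_{k-1}).
\]
Let $\kappa_j$ be the $L^2$ distance from $Y_j$ to the span of $1,Y_0,\ldots,Y_{j-1}$. Then $\kappa_0=1$, the number $\kappa_1$ is Efron's curvature, and $\det\Cov(J_k)=\kappa_0^2\cdots\kappa_{k-1}^2$. We call $J_k$ \emph{lattice valued} if $J_k(X)-J_k(X')$ lies almost surely in a discrete subgroup of $\bbR^k$.

Fix an integer $r\ge1$, and let $G$ be a standard Gaussian vector in $\bbR^r$. For a lattice $\Lambda\subset\bbR^r$, the density of $G$ modulo $\Lambda$ with respect to the uniform law on $\bbR^r/\Lambda$ is
\begin{equation}\label{eq:theta}
\vartheta_\Lambda(x)=\frac{\covol(\Lambda)}{(2\pi)^{r/2}}\sum_{\lambda\in\Lambda}e^{-|x+\lambda|^2/2}
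=\sum_{\ell\in\Lambda^*}e^{-2\pi^2|\ell|^2}\chi(\ell\cdot x).
\end{equation}
The channel $x\mapsto x+G$ on $\bbR^r/\Lambda$ has capacity $\sfC(\Lambda)=\bbE\log\vartheta_\Lambda(G)$, which is the mean of $\vartheta_\Lambda\log\vartheta_\Lambda$ over the torus. The lattices of covolume $v$ carry a unique $\mathrm{SL}_r(\bbR)$-invariant probability measure, called Haar measure. Let $\sfC_r(v)$ be the Haar mean of $\sfC(\Lambda)$, and put $\sfC_r(0)=0$. Appendix~\ref{app:cap} shows that $\sfC_r$ is continuous and that, for $v>0$,
\begin{equation}\label{eq:cap}
0<\sfC_r(v)\le\log\Big(1+\frac{v}{(4\pi)^{r/2}}\Big),\qquad
0\le\sfC_r(v)-\log\frac{v}{(2\pi e)^{r/2}}\le\frac{2(8\pi)^{r/2}}{v}.
\end{equation}

\subsection{Regularity Conditions}\label{sec:cond}

\begin{assumption}[Second moment]\label{a:mom}
$\bbE Z_n^2\to1$.
\end{assumption}

\begin{assumption}[Local smoothness]\label{a:smooth}
On a neighborhood $K_0\subset\Theta$ of $\theta_0$, the function $\log f(x|\cdot)$ is of class $C^{r+1}$ for every $x$. The envelope $F(x)=\max_{0\le j\le r}\sup_{\theta\in K_0}|s_\theta^{(j)}(x)|$ satisfies $\bbE F(X)^{r+1}<\infty$. Moreover, $\bbE s_{\theta_0}(X)=0$ and $-\bbE s'_{\theta_0}(X)=I>0$.
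\end{assumption}

\begin{assumption}[Curvature]\label{a:curv}
$\Cov(J_r)$ is nonsingular, that is, $\kappa_1,\ldots,\kappa_{r-1}>0$.
\end{assumption}

\begin{assumption}[No lattice of lower order]\label{a:arith}
None of $J_1,\ldots,J_{r-1}$ is lattice valued.
\end{assumption}

Suppose that Assumption~\ref{a:curv} holds. If $J_r$ is lattice valued, the support of $J_r(X)-J_r(X')$ generates a lattice $\mathbb L\subset\bbR^r$, and we set
\[
\Delta=\frac{\covol(\mathbb L)}{\kappa_0\kappa_1\cdots\kappa_{r-1}} .
\]
Otherwise we set $\Delta=0$.

\subsection{Remarks on Regularity Conditions}
Assumption~\ref{a:mom} is necessary for $D(\widetilde Z_n\|Z)\to0$ whenever $\epsilon$ stays away from one \cite[Lemma 3.2]{BM}. It holds under the hypotheses of \cite[Theorem 1]{BD}. Appendix~\ref{app:mom} gives a short direct criterion, which covers all the examples below.

Assumptions~\ref{a:smooth}--\ref{a:arith} concern a single observation. None of the assumptions requires the score or the estimator to have a density. For $r=1$, Assumptions~\ref{a:curv} and~\ref{a:arith} are empty. In applications one increases $r$ until $J_r$ is lattice valued or $\kappa_r=0$. If neither ever happens in a smooth model whose envelopes have all moments, then every $r$ is admissible.

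\subsection{Examples}\label{sec:ex}
In these examples $K$ is compact. The claims are checked in Appendix~\ref{app:ex}.

\begin{itemize}
\item \emph{Curved lattice families of rank $r$:} We use this name for the models
\[
f(x|\theta)=\exp\big(\eta(\theta)\cdot T(x)-\psi(\theta)\big)
\]
with the following properties. The statistic $T$ takes values in $\bbZ^r$, and the support of $T(X)-T(X')$ generates $\bbZ^r$. The curve $\eta$ is real analytic near $K$ and injective on $K$. The set $\eta(K)$ lies in the interior of the natural parameter space and in no affine hyperplane. The class contains every identifiable analytic family of positive laws on $r+1$ letters whose log-odds satisfy no affine relation.

Call $\theta_0$ \emph{exceptional} if $\det(\eta',\ldots,\eta^{(r)})$ vanishes at $\theta_0$, or if $\eta'(\theta_0)$ is orthogonal to a nonzero integer vector. There are countably many exceptional points. At all other points Assumptions~\ref{a:mom}--\ref{a:arith} hold, $J_r$ is lattice valued, and
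\begin{equation}\label{eq:curvedconst}
\kappa_r=0,\qquad \Delta=(\det\Sigma)^{-1/2},\qquad\text{where }\Sigma=\Cov(T(X)).
\end{equation}

\item \emph{Genetic linkage:} There are three letters, with probabilities $(2+\theta)/4$, $(1-\theta)/2$ and $\theta/4$, and $K\subset(0,1)$. Assumptions~\ref{a:mom}--\ref{a:curv} hold with $r=2$ at every $\theta_0$. The first lattice valued jet is $J_1$ if $\theta_0$ is rational, and $J_2$ if $\theta_0$ is irrational.

\item \emph{Models of infinite order:} Consider the negative binomial law with known success probability and unknown shape $\theta\in K\subset(0,\infty)$, or the Cauchy location family. In both, Assumptions~\ref{a:mom}--\ref{a:arith} hold for every $r$ and every $\theta_0$.
\end{itemize}

\section{Main Results}\label{sec:main}
Write $D_n(\epsilon)=D(\widetilde Z_n\|Z)$ for the variable in \eqref{eq:smooth}, where $0<\epsilon<1$. The first result uses curvature alone and needs no arithmetic condition.

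\begin{thm}\label{thm:bound}
Suppose that Assumptions~\ref{a:mom}--\ref{a:curv} hold. Then there is a constant $C$ such that, for all large $n$ and all $\epsilon\in(0,1)$,
\[
D_n(\epsilon)\le\frac12\log^+\frac{1}{\epsilon n^r}+C .
\]
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:pf1}.
\end{IEEEproof}

The central result identifies the limit.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a:mom}--\ref{a:arith} hold and that $\epsilon_nn^r\to\tau^2$, where $\tau\in(0,\infty]$. Then
\[
\lim_{n\to\infty}D_n(\epsilon_n)=\bbE\,\sfC_r\!\left(\frac{\Delta}{\sqrt{\tau^2+\kappa_r^2Z^{2r}}}\right).
\]
The limit is zero if $\tau=\infty$ or if $J_r$ is not lattice valued. Otherwise it is positive and finite.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:pf2}.
\end{IEEEproof}

This gives the threshold. It also relaxes the bounded Fisher information that \cite{BD} uses to remove the smoothing.

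\begin{cor}\label{cor}
Suppose that Assumptions~\ref{a:mom}--\ref{a:arith} hold.
\begin{enumerate}
\item If $J_r$ is lattice valued, then $D_n(\epsilon_n)\to0$ if and only if $\epsilon_nn^r\to\infty$.
\item If $Z_n$ has an absolutely continuous density with Fisher information $o(n^r)$, then $D(Z_n\|Z)\to0$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Section~\ref{sec:pfc}.
\end{IEEEproof}

For curved lattice families, one formula covers all noise levels.

\begin{thm}\label{thm:curved}
Consider a curved lattice family of rank $r$ and a parameter $\theta_0$ that is not exceptional. Suppose that ties are broken so that $\widehat\theta_n$ is a function of $T_n=\sum_{i\le n}T(X_i)$. Then
\begin{equation}\label{eq:uniform}
\sup_{0<\epsilon<1}\left|D_n(\epsilon)-\sfC_r\!\left(\frac1{\sqrt{\epsilon n^r\det\Sigma}}\right)\right|\longrightarrow0,
\end{equation}
and
\begin{equation}\label{eq:shannon}
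H(\widehat\theta_n)=H(T_n)+o(1)=\frac12\log\det(2\pi e\,n\Sigma)+o(1).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:pf3}.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}
After an affine change of parameter we may assume that $\theta_0=0$ and $I=1$. Throughout, $n$ is large, and
\[
Q=\sqrt n,\qquad t=z/Q,\qquad \sigma^2=\epsilon/(1-\epsilon).
\]
Let $p$ be the density of $Z_n+\sigma Z$. If $\epsilon\to0$, then Assumption~\ref{a:mom} gives
\begin{equation}\label{eq:Dp}
D_n(\epsilon)=\int p\log p-\int\phi\log\phi+o(1).
\end{equation}
Put $\mathsf I_n(\epsilon)=\mathsf I(Z_n;\widetilde Z_n)=h(\widetilde Z_n)-\frac12\log(2\pi e\epsilon)$. For every $\epsilon$,
\begin{equation}\label{eq:DI}
D_n(\epsilon)=\frac12\log\frac1\epsilon-\mathsf I_n(\epsilon)+\frac{1-\epsilon}{2}\,(\bbE Z_n^2-1).
\end{equation}
By data processing for the Ornstein--Uhlenbeck semigroup, both $D_n$ and $\mathsf I_n$ are nonincreasing in $\epsilon$.

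\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:pf1}

\subsubsection{From the Estimator to the Score}
Choose $t_0>0$ such that $[-t_0,t_0]\subset K_0$ and $\bbE\sup_{|t|\le t_0}|s_t'-s_0'|\le1/8$. Let $\cG_n$ be the event that $|L_n''(t)+1|\le1/2$ for all $|t|\le t_0$. The Marcinkiewicz--Zygmund inequality with exponent $r+1$, applied to the sample means of $s'_0$ and of this supremum, gives
\begin{equation}\label{eq:good}
\bbP(\cG_n^c)\le CQ^{-r-1}.
\end{equation}
For $|z|\le t_0Q$, put $U(z)=QL_n'(t)=Q^{-1}\sum_is_t(X_i)$. Then $U'(z)=L_n''(t)$, and $U(Z_n)=0$ whenever $|Z_n|\le t_0Q$. With $\varphi_t(\xi)=\bbE\chi(\xi s_t(X))$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
\bbE\,\phi_\sigma(U(z)-x)=Q\int\varphi_t(\xi)^n\,e^{-2\pi^2\sigma^2Q^2\xi^2}\,\chi(-Q\xi x)\,\rmd\xi .
\end{equation}
Define
\[
d_t(\xi)=\big(\bbE\|\xi(s_t(X)-s_t(X'))\|^2\big)^{1/2}.
\]
Since $\cos2\pi x\le1-8\|x\|^2$, we have $|\varphi_t(\xi)|^n\le e^{-4Q^2d_t(\xi)^2}$. For $1\le k\le r$ and integers $m\ge0$, define the sets of \emph{resonant frequencies}, and a measure of their size, by
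\[
S_k(z,m)=\{\xi:\ |\xi|\le mQ^{k-1},\ Qd_t(\xi)\le m\},\qquad
\cR_k(z)=\sup_{m\ge1}\frac{Q\,|S_k(z,m)|}{m^{k+1}} .
\]
Suppose that $\sigma Q^k$ is bounded below. Then the integrand in \eqref{eq:fourier} has modulus at most $e^{-cj^2}$ on $S_k(z,j+1)\setminus S_k(z,j)$. Summing over $j\ge m$ yields
\begin{equation}\label{eq:tail}
Q\int_{\bbR\setminus S_k(z,m)}|\varphi_t(\xi)|^ne^{-2\pi^2\sigma^2Q^2\xi^2}\,\rmd\xi\le Ce^{-cm^2}\,\cR_k(z).
\end{equation}
The case $m=0$ bounds the whole integral.

Minkowski's inequality gives $Q|d_{z/Q}(\xi)-d_{z'/Q}(\xi)|\le C|\xi||z-z'|$. If $|z-z'|\le Q^{1-k}$, it follows that $S_k(z,m)\subset S_k(z',Cm)$, and hence
\begin{equation}\label{eq:stable}
\cR_k(z)\le C\,\cR_k(z')\qquad\text{for }|z-z'|\le Q^{1-k}.
\end{equation}
So $\cR_k$ controls the scale $Q^{-k}$, but it varies only on the coarser scale $Q^{1-k}$. This will permit an induction on $k$.

\subsubsection{Resonances Are Short Lattice Vectors}
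We use the following form of quantitative nondivergence. It is \cite[Theorem 5.2]{KM} applied to $g/A$, together with the fact that polynomials are good functions \cite[Proposition 3.2]{KM}.

\begin{prop}[Kleinbock and Margulis]\label{prop:KM}
For every $d$ there are $C,\alpha>0$ with the following property. Let $g:\bbR\to\mathrm{GL}_d(\bbR)$ have affine entries, let $\Gamma\subset\bbR^d$ be a lattice, and let $A,w_0>0$. Suppose that every nonzero subgroup $W\subset\Gamma$ satisfies $\sup_{|w|\le w_0}\covol(g(w)W)\ge A^{\operatorname{rank}W}$. Then, for all $\delta>0$,
\[
\big|\{|w|\le w_0:\ \sv(g(w)\Gamma)<\delta\}\big|\le C(\delta/A)^\alpha w_0 .
\]
\end{prop}

In $\bbR^k$, with basis $e_0,\ldots,e_{k-1}$, let $Ne_j=e_{j-1}$ for $j\ge1$ and $Ne_0=0$. Put
\[
u(t)=(1,t,\ldots,t^{k-1}),\qquad g(w)=\mathrm{Id}-wN\in\mathrm{SL}_k(\bbR).
\]
Taylor's formula gives $|s_t-u(t)\cdot J_k|\le |t|^kF$. The link with lattices is the identity
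\begin{equation}\label{eq:key}
g(1/t)\,u(t)=t^{k-1}e_{k-1}.
\end{equation}
Since $1/t=Q/z$ and $|g(w)|\le1+|w|$, it shows that for $0<|z|\le M$,
\begin{equation}\label{eq:short}
|\xi|\le mQ^{k-1},\quad|\gamma-\xi u(t)|\le\frac{m'}Q
\quad\Longrightarrow\quad
|g(Q/z)\gamma|\le mM^{k-1}+m'\Big(1+\frac1{|z|}\Big).
\end{equation}
Now let $\Gamma=B^{-1}\bbZ^k$ with $|B|\le C_0$. Evaluation at $w=0$ verifies the hypothesis of Proposition~\ref{prop:KM} with $A=1/C_0$ for every $w_0$. We substitute $w=Q/z$ on each dyadic range of $|z|$ and sum over the ranges. This gives
\begin{equation}\label{eq:nondiv}
\big|\{0<|z|\le M:\ \sv(g(Q/z)\Gamma)<\delta\}\big|\le C\delta^\alpha M,
\end{equation}
where $C$ depends only on $k$ and $C_0$.

\begin{lem}\label{lem:R}
For $1\le k\le r$, $1\le M\le t_0Q$ and $\lambda>0$,
\[
\big|\{|z|\le M:\ \cR_k(z)>\lambda\}\big|\le CM^C\lambda^{-c}.
\]
\end{lem}
\begin{IEEEproof}
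Take $k$ independent copies $(X_i,X_i')$ of $(X,X')$. Let $B$ be the matrix with rows $J_k(X_i)-J_k(X_i')$, and let $b_t$ be the vector with entries $s_t(X_i)-s_t(X_i')$. By Assumption~\ref{a:curv}, $B$ is invertible with positive probability. Let $\mathcal E$ be the event that $|B|$, $|B^{-1}|$ and the values of $F$ at the $2k$ points are all at most $C_0$. Choose $C_0$ so that $\pi_0=\bbP(\mathcal E)>0$. On $\mathcal E$, put $\Gamma=B^{-1}\bbZ^k$.

Fix $\delta\in(0,1]$. By \eqref{eq:nondiv}, Fubini's theorem and Markov's inequality, all $z\in[-M,M]$ outside a set of measure $C\delta^\alpha M+2\delta$ satisfy
\[
|z|\ge\delta\quad\text{and}\quad \bbP(\mathcal E_z)\ge\pi_0/2,\qquad\text{where }\mathcal E_z=\mathcal E\cap\{\sv(g(Q/z)\Gamma)\ge\delta\}.
\]
Fix such a $z$, and let $m\ge1$. If $\xi\in S_k(z,m)$, then $\bbE\dist(\xi b_t,\bbZ^k)^2\le km^2/Q^2$. For a large constant $C_1$, the event
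\[
\mathcal E_{z,\xi}=\mathcal E_z\cap\{\dist(\xi b_t,\bbZ^k)\le C_1m/Q\}
\]
therefore has probability at least $\pi_0/4$.

On this event $|b_t-Bu(t)|\le C|t|^k$, so some $\gamma\in\Gamma$ satisfies $|\gamma-\xi u(t)|\le CmM^k/Q$. By \eqref{eq:short}, $|g(Q/z)\gamma|\le CmM^k/\delta$. For a fixed outcome in $\mathcal E_z$, a packing argument shows that there are at most $(CmM^k/\delta^2)^k$ such vectors $\gamma$. The first coordinate of each confines $\xi$ to an interval of length $CmM^k/Q$. By Fubini's theorem,
\[
\frac{\pi_0}4|S_k(z,m)|\le\int_{S_k(z,m)}\bbP(\mathcal E_{z,\xi})\,\rmd\xi\le\frac{C(mM^k)^{k+1}}{Q\,\delta^{2k}} .
\]
Thus $\cR_k(z)\le CM^{k(k+1)}\delta^{-2k}$. Choose $\delta$ so that this bound equals $\lambda$. If that requires $\delta>1$, the lemma is trivial.
\end{IEEEproof}

\subsubsection{Anti-Concentration Across Scales}

\begin{lem}\label{lem:Lp}
If $\sigma Q^r$ is bounded below, then $\int p^{1+c}\le C$.
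\end{lem}
\begin{IEEEproof}
A cell of level $k$ is an interval $\lceil Q\rceil^{-k}[j,j+1)$ with $j\in\bbZ$. We claim that for $0\le k\le r$ there is $\beta_k\in(0,1]$ such that every union $A$ of cells of level $k$ satisfies
\begin{equation}\label{eq:cells}
\bbP(Z_n\in A)\le C|A|^{\beta_k}.
\end{equation}
This is trivial when $|A|\ge1$, and so it holds for $k=0$. Assume it for $k-1$, and let $0<|A|<1$. Put $\lambda=|A|^{-1/2}$ and $M=|A|^{-a}$, where $0<a\le1/(2r)$. Since $|A|\ge\lceil Q\rceil^{-r}$, we have $M+1\le t_0Q$.

Let $A'$ be the union of those cells of level $k-1$ that meet $[-M,M]$ and contain a point where $\cR_k>\lambda$. By \eqref{eq:stable}, $\cR_k>c\lambda$ on all of $A'$. If $a$ is small enough, Lemma~\ref{lem:R} gives $|A'|\le CM^C\lambda^{-c}\le C|A|^{c'}$ for some $c'>0$.

Let $\cI$ be a cell of level $k$ that meets $[-M,M]$ and is not contained in $A'$, and let $z\in\cI$. By \eqref{eq:fourier} and \eqref{eq:tail},
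\[
\bbP(Z_n\in\cI,\ \cG_n)\le\bbP(|U(z)|\le2Q^{-k})\le CQ^{-k}\,\bbE\,\phi_{Q^{-k}}(U(z))\le C\lambda|\cI| .
\]
Summing over cells gives
\[
\bbP(Z_n\in A)\le C\lambda|A|+\bbP(Z_n\in A')+\bbP(|Z_n|>M)+\bbP(\cG_n^c).
\]
The first term is $C|A|^{1/2}$. The others are bounded by constant multiples of positive powers of $|A|$, by the induction hypothesis, Chebyshev's inequality and \eqref{eq:good}. This proves \eqref{eq:cells}.

Now let $\lambda\ge1$ be arbitrary. Let $A_\lambda$ be the union of the cells $\cI$ of level $r$ with $\bbP(Z_n\in\cI)>\lambda|\cI|$. Then $|A_\lambda|\le1/\lambda$, so $\bbP(Z_n\in A_\lambda)\le C\lambda^{-\beta_r}$. The rest of the law of $Z_n$, convolved with $\phi_\sigma$, has density at most $C\lambda$, because the cells have length at most $C\sigma$. Since $|\{p>\lambda^2\}|\le\lambda^{-2}$, we obtain
\[
\int_{\{p>\lambda^2\}}p\le C\lambda^{-\beta_r}+C\lambda^{-1}.
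\]
Hence $\int p^{1+\beta_r/4}\le C$.
\end{IEEEproof}

Lemma~\ref{lem:Lp} and \eqref{eq:Dp} give $D_n(n^{-r})\le C$. For $\epsilon\ge n^{-r}$, Theorem~\ref{thm:bound} follows from the monotonicity of $D_n$. For $\epsilon<n^{-r}$, it follows from \eqref{eq:DI} and the monotonicity of $\mathsf I_n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf2}
It suffices to treat $\tau<\infty$. The case $\tau=\infty$ then follows from the monotonicity of $D_n$ and the first upper bound in \eqref{eq:cap}. The last assertion of the theorem also follows from \eqref{eq:cap}. So assume that $\sigma Q^r\to\tau\in(0,\infty)$. From now on $u$, $N$ and $g$ refer to dimension $r$.

Put $\cD_M=\{1/M\le|z|\le M\}$ for $M>1$. By Lemma~\ref{lem:Lp}, the functions $p\log p$ are uniformly integrable on bounded sets. By the same lemma and the Cauchy--Schwarz inequality, $\int_{|z|>M}p\log^+p\le C/M$. Also $p\log(1/p)\le|z|p+e^{-|z|}$. Together these facts give
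\begin{equation}\label{eq:outside}
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{\bbR\setminus\cD_M}|p\log p|=0 .
\end{equation}
We therefore fix $M$, allow constants to depend on it, and study $p$ on $\cD_M$.

\subsubsection{A Local Form of the Density}
For $y\in\bbR$, let $q(z,y)=\bbE\,\phi_\sigma(U(z)-yQ^{-r})$. We claim that, for each fixed $y$,
\begin{equation}\label{eq:pq}
\int_{-M}^M|p(z+yQ^{-r})-q(z,y)|\,\rmd z\to0 .
\end{equation}
The left side is at most the expectation of
\[
\zeta_n=\int_{-M}^M\big|\phi_\sigma(Z_n-z-yQ^{-r})-\phi_\sigma(U(z)-yQ^{-r})\big|\,\rmd z .
\]
We always have $\zeta_n\le CQ^r$, so $\cG_n^c$ contributes $O(1/Q)$ by \eqref{eq:good}. On $\cG_n$, a change of variables gives $\zeta_n\le3$.

It remains to show that $\zeta_n\to0$ in probability. The sequence $Z_n$ is tight, and $L_n''\to-1$ in probability, uniformly on any shrinking neighborhood of $0$. So there are numbers $\delta_n\to0$ such that, with probability tending to one, $U(z)=b(z)(Z_n-z)$ with $|b(z)-1|\le\delta_n$ for all $|z|\le M$. Write $y_n=y/(\sigma Q^r)$. On that event,
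\[
\zeta_n\le\int\sup_{|b-1|\le\delta_n}|\phi(x-y_n)-\phi(bx-y_n)|\,\rmd x\to0 .
\]
This proves \eqref{eq:pq}.

Let $V=J_r(X)-J_r(X')$ and $\rho(\gamma)=(\bbE\|\gamma\cdot V\|^2)^{1/2}$. Taylor's formula gives $|\rho(\xi u(t))-d_t(\xi)|\le C|\xi||t|^r$. Consequently,
\begin{equation}\label{eq:rho}
\rho(\xi u(t))\le Cm/Q\qquad\text{for }z\in\cD_M,\ \xi\in S_r(z,m).
\end{equation}
We shall use twice that the only $N$-invariant subspaces, real or complex, are $\{0\}$ and the spaces $E_k=\operatorname{span}(e_0,\ldots,e_{k-1})$.

\subsubsection{The Non-Lattice Case}

\begin{lem}\label{lem:nores}
Suppose that none of $J_1,\ldots,J_r$ is lattice valued, and fix $m\ge1$ and $c_0>0$. Let $A_n$ be the set of $z\in\cD_M$ for which $S_r(z,m)$ contains a point with $|\xi|\ge c_0$. Then $|A_n|\to0$.
\end{lem}
\begin{IEEEproof}
Suppose that $|A_n|\ge\beta>0$ along a subsequence. For $z\in A_n$, let $\xi_n(z)=\max S_r(z,m)$, so that $\xi_n(z)\ge c_0$. For $v\in\bbR^r$, put
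\[
\Psi_n(v)=\int_{A_n}Q^2\|\xi_n(z)\,u(t)\cdot v\|^2\,\rmd z .
\]
By \eqref{eq:rho}, $\bbE\Psi_n(V)\le C$. Let $V_1,\ldots,V_r$ be independent copies of $V$. Along any given subsequence, Fatou's lemma shows that
\begin{equation}\label{eq:fatou}
\liminf_n\sum_{i=1}^r\Psi_n(V_i)<\infty\quad\text{almost surely.}
\end{equation}

\emph{Choice of a lattice.} By \eqref{eq:fatou} and Assumption~\ref{a:curv}, there are linearly independent vectors $v_1,\ldots,v_r$ and a subsequence along which $\sum_i\Psi_n(v_i)$ is bounded. Let $\Gamma$ be the dual of the lattice that they generate. By Markov's inequality, for all $z\in A_n$ outside a set of measure $\beta/4$, there is $\gamma\in\Gamma$ with $|\gamma-\xi_n(z)u(t)|\le C/Q$. This vector is nonzero. By \eqref{eq:short}, it satisfies $|g(Q/z)\gamma|\le R$ for a constant $R$. With the constants $C,\alpha$ of Proposition~\ref{prop:KM} in dimension $2r$, choose $A\ge1$ so that
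\begin{equation}\label{eq:A}
C\big((R+1)/A\big)^\alpha M<\beta/(2M^2).
\end{equation}

\emph{Choice of test vectors.} Only finitely many subgroups of $\Gamma$ have covolume at most $A^{2r}$. Let $\mathcal W_k$ consist of those that span $E_k$. If $\mathcal W_k$ is nonempty, the intersection $W^{(k)}$ of its members is a lattice in $E_k$. Since $J_k$ is not lattice valued, $W^{(k)}\cdot V\not\subset\bbZ$ with positive probability. By \eqref{eq:fatou}, we can therefore choose $v_1',\ldots,v'_r$ and a further subsequence such that $\sum_k\Psi_n(v_k')$ is bounded and
\begin{equation}\label{eq:test}
W\cdot v'_k\not\subset\bbZ\qquad\text{for all }W\in\mathcal W_k,\ 1\le k\le r .
\end{equation}
In $\bbR^{2r}$, define a lattice and a family of matrices by
\[
\widehat\Gamma=\big\{\big(\gamma,(\gamma\cdot v'_k-b_k)_{k\le r}\big):\gamma\in\Gamma,\ b\in\bbZ^r\big\},\qquad
\widehat g_n(w)=g(w)\oplus Q^{1/2}\,\mathrm{Id}.
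\]
After we discard another set of measure $\beta/4$, the vectors $\gamma$ found above also satisfy $\|\gamma\cdot v_k'\|=O(1/Q)$ for all $k$. Hence $\sv(\widehat g_n(Q/z)\widehat\Gamma)<R+1$ on a subset of $\cD_M$ of measure at least $\beta/2$. The corresponding values $w=Q/z$ form a subset of $[-MQ,MQ]$ of measure at least $\beta Q/(2M^2)$. By \eqref{eq:A}, the hypothesis of Proposition~\ref{prop:KM} must fail. So there are nonzero subgroups $\widehat W_n\subset\widehat\Gamma$ with
\begin{equation}\label{eq:obstruct}
\covol(\widehat g_n(w)\widehat W_n)\le A^{2r}\qquad\text{for all }|w|\le MQ .
\end{equation}

\emph{The contradiction.} Let $W_n\subset\Gamma$ be the projection of $\widehat W_n$ to the first factor. Its kernel is a subgroup of $\{0\}\times\bbZ^r$, of rank $l_n$ say. Then
\[
\covol(\widehat g_n(w)\widehat W_n)\ge Q^{l_n/2}\covol(g(w)W_n).
\]
Take $w=0$. The covolumes of the subgroups of $\Gamma$ are bounded below, so $l_n=0$ for large $n$, and $\covol(W_n)\le A^{2r}$. Along a subsequence, $W_n$ is thus a fixed group $W$, of some rank $k\ge1$.

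Let $\varpi$ be the exterior product of a basis of $W$. By \eqref{eq:obstruct}, the polynomial $w\mapsto g(w)\varpi$ is bounded on $\bbR$, so it is constant. The span of $W$ is therefore $N$-invariant, and $W\in\mathcal W_k$.

Finally, $\widehat W_n$ is the graph over $W$ of a linear map $P_n:E_k\to\bbR^r$, and
\[
\covol(\widehat g_n(0)\widehat W_n)\ge Q^{1/2}|P_n|\covol(W).
\]
Hence $P_n\to0$. For $\gamma\in W$, the $k$th coordinate of $P_n\gamma$ is congruent to $\gamma\cdot v_k'$ modulo one. So $W\cdot v_k'\subset\bbZ$, contrary to \eqref{eq:test}.
\end{IEEEproof}

Suppose that $J_r$ is not lattice valued, so that the lemma applies. Choose $c_0$ such that $d_t(\xi)\ge c|\xi|$ for $|\xi|\le c_0$ and small $t$. To see that this is possible, restrict the expectation that defines $d_t$ to an event of positive probability on which $F(X)+F(X')$ is bounded above and $|s_0(X)-s_0(X')|$ is bounded below.

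In the integral \eqref{eq:fourier} for $q(z,y)$, substitute $\xi=\omega/Q$ on the range $|\xi|\le c_0$. The integrand is dominated by $e^{-c\omega^2}$. Since $Q\,\bbE s_t\to-z$ and $\Var(s_t)\to1$, it tends to $\chi(-\omega z)e^{-2\pi^2\omega^2}$, whose integral is $\phi(z)$. For $z\notin A_n$, the remaining range contributes at most $Ce^{-cm^2}\cR_r(z)$ by \eqref{eq:tail}.

Let $n\to\infty$ and then $m\to\infty$. Lemmas~\ref{lem:R} and~\ref{lem:nores} show that $q(\cdot,0)\to\phi$ in measure on $\cD_M$. By \eqref{eq:pq}, the same is true of $p$. Uniform integrability, \eqref{eq:outside} and \eqref{eq:Dp} now give $D_n(\epsilon_n)\to0$, as required.

\subsubsection{The Lattice Case: A Theta Series}
For the rest of the proof $J_r$ is lattice valued, and $\Gamma=\mathbb L^*$. Each vector of a basis of $\mathbb L$ is an integer combination of finitely many atoms of $V$. Hence
\begin{equation}\label{eq:rhodist}
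\dist(\gamma,\Gamma)\le C\rho(\gamma)\qquad\text{for all }\gamma\in\bbR^r .
\end{equation}
Let $Y=(Y_1,\ldots,Y_r)$, $\mu=\Cov(Y,Y_0)$ and $\Omega=\Cov(Y)-\mu\mu^{\mathsf T}$. For $z\ne0$, let $B(z)$ be the symmetric nonnegative matrix such that
\[
|B(z)a|^2=z^2\,a^{\mathsf T}\Omega a+\tau^2z^{2-2r}a_{r-1}^2,\qquad a=(a_0,\ldots,a_{r-1}).
\]
The leading block of $\Omega$ of size $r-1$ has determinant $\kappa_1^2\cdots\kappa_{r-1}^2$, and its Schur complement is $\kappa_r^2$. Therefore
\[
\det B(z)=\kappa_0\cdots\kappa_{r-1}\sqrt{\tau^2+\kappa_r^2z^{2r}}>0 .
\]
Define a lattice and a nonzero vector by
\[
\Lambda_n(z)=\big(B(z)g(Q/z)\Gamma\big)^*,\qquad \nu(z)=-z^{1-r}B(z)^{-1}e_{r-1}.
\]
The covolume of $\Lambda_n(z)$ is $v(z)=\Delta/\sqrt{\tau^2+\kappa_r^2z^{2r}}$.

\begin{lem}\label{lem:theta}
There are measurable maps $x_n:\cD_M\to\bbR^r$ such that, for each fixed $y$,
\[
q(z,y)-\phi(z)\,\vartheta_{\Lambda_n(z)}\big(x_n(z)+y\nu(z)\big)\to0\quad\text{in measure on }\cD_M .
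\]
\end{lem}
\begin{IEEEproof}
Fix $\lambda$ and consider the points $z\in\cD_M$ with $\cR_r(z)\le\lambda$ and $\sv(g(Q/z)\Gamma)\ge1/\lambda$. By Lemma~\ref{lem:R} and \eqref{eq:nondiv}, the measure of the remaining set tends to zero as $\lambda\to\infty$, uniformly in $n$. It is enough to prove uniform convergence at the points retained.

Fix $R$. Let $\gamma\in\Gamma$ be such that $a=g(Q/z)\gamma$ satisfies $|a|\le R$. The number of such vectors is bounded. Consider the frequencies
\begin{equation}\label{eq:arcs}
\xi=\gamma_0+\omega/Q,\qquad|\omega|\le R .
\end{equation}
By the definition of $g$, we have $\gamma_{j+1}=t\gamma_j-ta_j$ for $j\le r-2$, and $\gamma_{r-1}=a_{r-1}$. So $\gamma_j=t^j\gamma_0-ta_{j-1}+O(t^2)$ for $j\ge1$. This gives
\begin{equation}\label{eq:expand}
Q(\xi u(t)-\gamma)=(\omega,za_0,\ldots,za_{r-2})+O(1/Q),\qquad \xi t^{r-1}=a_{r-1}+O(1/Q).
\end{equation}
In particular, $\gamma$ is the point of $\Gamma$ nearest to $\xi u(t)$, so the intervals \eqref{eq:arcs} are disjoint. By \eqref{eq:rho}, \eqref{eq:rhodist} and \eqref{eq:short}, they cover $S_r(z,\lfloor cR\rfloor)$. By \eqref{eq:tail}, all other frequencies contribute at most $C\lambda e^{-cR^2}$ to $q(z,y)$.

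Write $s_t=u(t)\cdot J_r+t^rY_{r,t}$. Then $|Y_{r,t}|\le F$, and $Y_{r,t}\to Y_r$ in $L^2$ as $t\to0$. Define $\Xi$ by $\xi s_t=\gamma\cdot J_r+\Xi/Q$. By \eqref{eq:expand}, $|\Xi|$ is at most a constant multiple of $F$, and uniformly in $z$, $\gamma$ and $\omega$,
\[
\Xi=\omega Y_0+z\,a\cdot Y+o(1)\quad\text{in }L^2 .
\]
Thus $\Var\Xi=(\omega+z\,a\cdot\mu)^2+z^2a^{\mathsf T}\Omega a+o(1)$.

Let $j_*$ be an atom of $J_r$. Then $\gamma\cdot J_r\equiv\gamma\cdot j_*$ modulo one almost surely. A second order expansion of the characteristic function of $\Xi-\bbE\Xi$ gives
\[
\varphi_t(\xi)^n=\chi(n\gamma\cdot j_*+Q\,\bbE\Xi)\,e^{-2\pi^2\Var\Xi}+o(1).
\]
We compute the phase from the definition of $\Xi$. It is exactly
\[
n\gamma\cdot j_*+Q\,\bbE\Xi=\psi_{n,z}(\gamma)+\omega Q\,\bbE s_t,\qquad
\psi_{n,z}(\gamma)=n\big(\gamma\cdot(j_*-\bbE J_r)+\gamma_0\,\bbE s_t\big),
\]
and $Q\,\bbE s_t=-z+o(1)$. By \eqref{eq:expand}, the product of the other two factors in \eqref{eq:fourier} is
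\[
\exp(-2\pi^2\tau^2z^{2-2r}a_{r-1}^2)\,\chi(-yz^{1-r}a_{r-1})+o(1).
\]
Put $\ell=B(z)a\in\Lambda_n(z)^*$. The interval \eqref{eq:arcs} therefore contributes
\[
e^{-2\pi^2|\ell|^2}\,\chi\big(\psi_{n,z}(\gamma)+y\,\ell\cdot\nu(z)\big)\int_{-R}^R\chi(-\omega z)\,e^{-2\pi^2(\omega+za\cdot\mu)^2}\,\rmd\omega+o(1).
\]
Taken over all of $\bbR$, this integral equals $\chi(z^2a\cdot\mu)\phi(z)$. The quantity $\psi_{n,z}(\gamma)+z^2a\cdot\mu$ is a real linear function of $\ell$ that does not involve $y$. We write it as $\ell\cdot x_n(z)$.

The matrices $B(z)^{\pm1}$ are bounded on $\cD_M$, and the points $a$ are $1/\lambda$-separated. Extending the integrals to $\bbR$ and the sum to all of $\Gamma$ thus causes an error that tends to zero as $R\to\infty$, uniformly in $n$ and $z$. The extended sum is $\phi(z)$ times the second series in \eqref{eq:theta}, evaluated at $x_n(z)+y\nu(z)$. Letting $n\to\infty$ and then $R\to\infty$ completes the proof.
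\end{IEEEproof}

\subsubsection{Equidistribution of the Lattices}
The convergence in the next statement is Shah's theorem \cite{Shah94}, in the form given in \cite[Theorem 3.1 and Corollary 3.2]{SY}. The last sentence follows from \cite[Proposition 3.2]{Shah91}.

\begin{prop}[Shah]\label{prop:shah}
Let $\Gamma\subset\bbR^r$ be a lattice, and let $g:\bbR\to\mathrm{SL}_r(\bbR)$ be a polynomial map with $g(0)=\mathrm{Id}$. There is a closed connected subgroup $\mathcal H\supset g(\bbR)$ of $\mathrm{SL}_r(\bbR)$ such that the orbit $\mathcal H\Gamma$ in the space of lattices is closed and has an $\mathcal H$-invariant probability measure with the following property. If $w$ is uniform on any bounded interval, then the law of $g(Qw)\Gamma$ tends to this measure as $Q\to\infty$. The Lie algebra $\mathfrak h$ of $\mathcal H$ is spanned by matrices that are rational in a basis of $\Gamma$.
\end{prop}

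\begin{lem}\label{lem:full}
For $g(w)=\mathrm{Id}-wN$ and $\Gamma=\mathbb L^*$, Assumption~\ref{a:arith} implies that $\mathcal H=\mathrm{SL}_r(\bbR)$.
\end{lem}
\begin{IEEEproof}
We may assume that $r\ge2$. The algebra $\mathfrak h$ contains $g(w)^{-1}g'(w)=-\sum_{j\ge1}w^{j-1}N^j$ for all $w$. Hence it contains $N,N^2,\ldots,N^{r-1}$.

A nonzero proper $\mathfrak h$-invariant subspace of $\mathbb C^r$ must therefore be the complexification of some $E_k$ with $k<r$. Let the field automorphisms of $\mathbb C$ act on coordinates in a basis of $\Gamma$. They permute the $\mathfrak h$-invariant subspaces of each dimension, so they fix this one. Thus $E_k$ is spanned by vectors of $\Gamma$. These vectors have integer inner products with $V$, so $J_k$ is lattice valued. This contradicts Assumption~\ref{a:arith}.

It follows that $\mathfrak h_{\mathbb C}\subset\mathfrak{sl}_r(\mathbb C)$ acts irreducibly, and hence is semisimple \cite[Section 19.1]{Hum}. By the Jacobson--Morozov theorem, $N$ is the raising element of an $\mathfrak{sl}_2$-triple in $\mathfrak h_{\mathbb C}$. As a module over this triple, $\mathfrak{sl}_r(\mathbb C)$ is generated by its highest weight vectors, and these commute with $N$. The traceless matrices that commute with $N$ are the combinations of $N,\ldots,N^{r-1}$. They lie in the submodule $\mathfrak h_{\mathbb C}$. Hence $\mathfrak h_{\mathbb C}=\mathfrak{sl}_r(\mathbb C)$.
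\end{IEEEproof}

Apply Proposition~\ref{prop:shah} on short intervals of $w=1/z$. Invertible linear maps and duality carry Haar measures to Haar measures. We conclude that, for every bounded continuous function $\Psi$,
\begin{equation}\label{eq:equi}
\int_{\cD_M}\Psi(z,\Lambda_n(z))\,\rmd z\to\int_{\cD_M}\bbE\,\Psi(z,\Lambda_z)\,\rmd z,
\end{equation}
where $\Lambda_z$ is a Haar random lattice of covolume $v(z)$.

\subsubsection{Averaging Out the Phase}
We have no control of $x_n(z)$, so we remove it by averaging over $y$. Let $\Phi$ be bounded and Lipschitz, and fix $y_0>0$. A translation by $yQ^{-r}$ changes $\int_{\cD_M}\Phi(p)$ by $o(1)$. By \eqref{eq:pq} and Lemma~\ref{lem:theta},
\[
\int_{\cD_M}\Phi(p)=\int_{\cD_M}\frac1{y_0}\int_0^{y_0}\Phi\Big(\phi(z)\vartheta_{\Lambda_n(z)}\big(x_n(z)+y\nu(z)\big)\Big)\,\rmd y\,\rmd z+o(1).
\]
Let $\bar\Phi(z,\Lambda)$ be the mean of $\Phi(\phi(z)\vartheta_\Lambda)$ over $\bbR^r/\Lambda$, and put
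\[
\mathrm{err}_{y_0}(z,\Lambda)=\sup_x\left|\frac1{y_0}\int_0^{y_0}\Phi\big(\phi(z)\vartheta_\Lambda(x+y\nu(z))\big)\,\rmd y-\bar\Phi(z,\Lambda)\right| .
\]
Both functions are bounded and continuous. By the Kronecker--Weyl theorem, $\mathrm{err}_{y_0}(z,\Lambda)\to0$ as $y_0\to\infty$, unless a nonzero vector of $\Lambda^*$ is orthogonal to $\nu(z)$. For each $z$, this exception has Haar measure zero. Apply \eqref{eq:equi} to both functions, and then let $y_0\to\infty$. This yields
\[
\int_{\cD_M}\Phi(p)\to\int_{\cD_M}\bbE\,\bar\Phi(z,\Lambda_z)\,\rmd z .
\]
In other words, the values of $p$ on $\cD_M$ converge in distribution. By Lemma~\ref{lem:Lp}, the convergence extends to $\Phi(x)=x\log x$. Since $\vartheta_\Lambda$ has mean one, we obtain
\[
\int_{\cD_M}p\log p\to\int_{\cD_M}\big(\phi(z)\log\phi(z)+\phi(z)\,\sfC_r(v(z))\big)\,\rmd z .
\]
Let $M\to\infty$, and use \eqref{eq:outside} and \eqref{eq:Dp}. This proves Theorem~\ref{thm:main}.

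\subsection{Proof of Corollary~\ref{cor}}\label{sec:pfc}
Sufficiency in the first part is the case $\tau=\infty$ of Theorem~\ref{thm:main}. If $\epsilon_nn^r\not\to\infty$, then $\epsilon_n\le\tau^2n^{-r}$ along a subsequence, for some $\tau\in(0,\infty)$. Along it, $D_n(\epsilon_n)\ge D_n(\tau^2n^{-r})$, and the right side has a positive limit.

For the second part, let $I_n$ be the Fisher information of the density of $Z_n$. Choose $\sigma_n$ with $\sigma_n^2n^r\to\infty$ and $\sigma_n^2(1+I_n)\to0$. Convolution does not increase Fisher information, so de Bruijn's identity gives
\[
h(Z_n)\ge h(Z_n+\sigma_nZ)-\sigma_n^2I_n/2 .
\]
The right side tends to $h(Z)$ by Theorem~\ref{thm:main} and \eqref{eq:Dp}. Assumption~\ref{a:mom} now gives $D(Z_n\|Z)\to0$.

\subsection{Proof of Theorem~\ref{thm:curved}}\label{sec:pf3}
Put $H_n=\frac12\log\det(2\pi e\,n\Sigma)=\frac r2\log(2\pi en)-\log\Delta$. Add to $T_n$ an independent vector that is uniform on the unit cube, and apply the Gaussian maximum entropy bound. For every $\epsilon$, this gives
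\begin{equation}\label{eq:upper}
\mathsf I_n(\epsilon)\le H(\widehat\theta_n)\le H(T_n)\le\tfrac12\log\det\big(2\pi e(n\Sigma+\tfrac1{12}\mathrm{Id})\big)=H_n+o(1).
\end{equation}
On the other hand, \eqref{eq:DI}, Theorem~\ref{thm:main}, \eqref{eq:curvedconst} and \eqref{eq:cap} show that, for fixed $\tau>0$,
\begin{equation}\label{eq:lower}
\mathsf I_n(\tau^2n^{-r})=\frac r2\log n-\log\tau-\sfC_r(\Delta/\tau)+o(1)\ge H_n-C\tau+o(1),
\end{equation}
where $C$ does not depend on $\tau$. Letting $\tau\to0$ proves \eqref{eq:shannon}.

To prove \eqref{eq:uniform}, it suffices to consider subsequences along which $\epsilon_nn^r\to\tau^2\in[0,\infty]$. If $\tau>0$, we use Theorem~\ref{thm:main} and the continuity of $\sfC_r$. If $\tau=0$, then \eqref{eq:upper}, \eqref{eq:lower} and the monotonicity of $\mathsf I_n$ give $\mathsf I_n(\epsilon_n)=H_n+o(1)$. By \eqref{eq:DI} and \eqref{eq:cap},
\[
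D_n(\epsilon_n)=\log\frac{\Delta}{(2\pi e)^{r/2}\sqrt{\epsilon_nn^r}}+o(1)=\sfC_r\Big(\frac{\Delta}{\sqrt{\epsilon_nn^r}}\Big)+o(1).
\]

\section{Conclusion}\label{sec:conc}
Under Assumptions~\ref{a:mom}--\ref{a:arith}, the law of the normalized MLE is Gaussian in the sense of relative entropy at all scales much larger than $n^{-r/2}$. When $J_r$ is lattice valued this scale is exact, and the critical behavior depends on the model only through $r$, $\Delta$ and $\kappa_r$.

Three questions are left open. First, when no jet is lattice valued we give sufficient noise levels but no threshold. Second, when Assumption~\ref{a:arith} fails, Theorem~\ref{thm:bound} keeps the relative entropy bounded down to $\epsilon=n^{-r}$, but we have not computed its limit below the first threshold. Third, our parameter is a scalar. For a vector parameter the curve $u(t)$ becomes a family of subspaces, and a substitute for \eqref{eq:key} is needed.

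\appendices

\section{Bounds on the Mean Capacity}\label{app:cap}
For $r\ge2$, Siegel's formula \cite{Siegel} says that the Haar mean of $\sum_{\lambda\in\Lambda\setminus\{0\}}\Psi(\lambda)$ over lattices of covolume $v$ equals $v^{-1}\int\Psi$. For $r=1$, the sum is at most $v^{-1}\int\Psi$ when $\Psi$ is a centered Gaussian function.

The function $\vartheta_\Lambda$ is not constant, so $\sfC(\Lambda)>0$. By Jensen's inequality,
\[
e^{\sfC(\Lambda)}\le\bbE\,\vartheta_\Lambda(G)=\sum_{\ell\in\Lambda^*}e^{-4\pi^2|\ell|^2}.
\]
The Haar mean of the right side is at most $1+(4\pi)^{-r/2}v$. This gives the first upper bound in \eqref{eq:cap}. It also makes $\sfC(\Lambda)$ uniformly integrable for bounded $v$. As $\sfC(\Lambda)$ is continuous in $\Lambda$, the function $\sfC_r$ is continuous.

Next, put $b_\lambda=\exp(\frac12|G|^2-\frac12|G+\lambda|^2)$, so that $b_0=1$ and $\bbE\sqrt{b_\lambda}=e^{-|\lambda|^2/8}$. By \eqref{eq:theta},
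\[
0\le\sfC(\Lambda)-\log\frac{v}{(2\pi e)^{r/2}}=\bbE\log\sum_\lambda b_\lambda\le2\,\bbE\log\sum_\lambda\sqrt{b_\lambda}\le2\sum_{\lambda\ne0}e^{-|\lambda|^2/8}.
\]
Taking the Haar mean gives the second part of \eqref{eq:cap}.

\section{A Criterion for Assumption~\ref{a:mom}}\label{app:mom}
Suppose that Assumption~\ref{a:smooth} holds, that $K$ is compact, and that the model is identifiable. Suppose also that $\log f(x|\cdot)$ is $C^2$ on $K$ and that $\sup_{\theta\in K}(|s_\theta(X)|+|s'_\theta(X)|)$ has a finite third moment. We show that Assumption~\ref{a:mom} holds.

Let $L(\theta)=\bbE\log(f(X|\theta)/f(X|\theta_0))$. Compactness, identifiability and $I>0$ give $-L(\theta)\ge c|\theta-\theta_0|^2$ on $K$. Since $L_n(\widehat\theta_n)\ge L_n(\theta_0)$, it follows that
\[
c\,|\widehat\theta_n-\theta_0|\le\sup_K|L_n'-L'|\le|L_n'(\theta_0)|+\int_K|L_n''-L''| .
\]
The right side has $L^3$ norm $O(n^{-1/2})$. So $\widehat\theta_n$ is consistent and $Z_n^2$ is uniformly integrable. The classical CLT for the MLE then gives $\bbE Z_n^2\to1$.

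\section{Verification of the Examples}\label{app:ex}
In each example, the derivatives of the score have envelopes on $K$ with moments of all orders, and one may differentiate under the integral sign. So Assumption~\ref{a:smooth} holds when $I>0$, and Appendix~\ref{app:mom} gives Assumption~\ref{a:mom}.

\emph{Curved lattice families.} The components of $\eta'$ are linearly independent analytic functions. Their Wronskian, and each of their nontrivial integer combinations, therefore has finitely many zeros in $K$. So the exceptional set is countable.

Let $\theta_0$ lie outside it. Then $J_r=BT+\text{const}$, where the rows of the invertible matrix $B$ are nonzero multiples of $\eta'(\theta_0),\ldots,\eta^{(r)}(\theta_0)$. Thus Assumption~\ref{a:curv} holds and $\mathbb L=B\bbZ^r$. The variable $Y_r$ is an affine function of $T$, and hence of $J_r$. This proves \eqref{eq:curvedconst}. If $J_k$ were lattice valued for some $k<r$, the first $k$ rows of $B$ would map $\bbZ^r$ into a group of rank at most $k$. Some nonzero integer vector would then be orthogonal to $\eta'(\theta_0)$, which is excluded.

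\emph{Genetic linkage.} Let $T$ consist of the indicators of the first and third letters. Then
\[
\eta'(\theta)=\frac1{1-\theta}\Big(\frac3{2+\theta},\frac1\theta\Big).
\]
The ratio $3\theta/(2+\theta)$ of the components has a nonzero derivative, so the Wronskian never vanishes. Hence $J_2$ is lattice valued and has nonsingular covariance. The jet $J_1$ is lattice valued exactly when the ratio is rational at $\theta_0$, that is, when $\theta_0$ is rational.

\emph{Negative binomial.} Here $s_\theta(x)=\sum_{i=0}^{x-1}(\theta+i)^{-1}+\text{const}$ for $x=0,1,2,\ldots$. Up to an invertible diagonal matrix,
\[
J_k(i+1)-J_k(i)=\big((\theta_0+i)^{-1},\ldots,(\theta_0+i)^{-k}\big).
\]
These vectors span $\bbR^k$ by the Vandermonde formula. They are nonzero and tend to zero, so they lie in no discrete subgroup.

\emph{Cauchy location.} The rational function $x\mapsto s_{\theta_0}^{(j)}(x)$ has a pole of order exactly $j+1$ at $\theta_0+\sqrt{-1}$. Hence $\kappa_j>0$ for every $j$. The score has no atoms, so no jet is lattice valued.

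\end{document}
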